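\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}

\title{Recoverable Robust Single Machine Scheduling with Interval or Continuous Budgeted Uncertainty: NP-Hardness and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recoverable robust single machine scheduling problem with the total flow time objective. A schedule is chosen, possibly at a first-stage cost, and may be modified once the processing times are known. The modification is limited by the number of disjoint swaps, of arbitrary swaps, or of jobs that change position. Our results hold for all three limits.

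We give a polynomial-time approximation scheme (PTAS) whenever the uncertainty set is a box intersected with a fixed number of linear constraints. This includes interval and continuous budgeted uncertainty. The best ratio previously known, for interval uncertainty and a limit on the number of moved jobs, was 2. The scheme rests on a structural result: a polynomial-size list of randomised recovery plans, computed without looking at the jobs, contains a near-optimal plan for every compact convex uncertainty set. We then show that the problem with first-stage costs is strongly NP-hard under interval uncertainty. This settles its complexity and rules out a fully polynomial scheme unless P${}={}$NP. Without first-stage costs, we show that the problem is NP-hard under continuous budgeted uncertainty, even with a budget of one and a single swap.
\end{abstract}

\section{Introduction}

We consider the problem $1||\sum C_i$ of sequencing $n$ jobs on one machine so that the sum of their completion times is as small as possible, in a setting where the processing times are uncertain. Under the recoverable robust approach of \cite{liebchen}, a complete schedule is fixed first, an adversary then picks the processing times from an uncertainty set, and the schedule may finally be changed to a limited extent.

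With known processing times, the shortest processing time (SPT) rule is optimal. The min-max problem, in which no recovery is allowed, is well understood. It is NP-hard for two scenarios \citep{daniels,yang}. For an arbitrary list of scenarios, \cite{mastrolilli} give a 2-approximation and show that ratios below $6/5$ are NP-hard to achieve. Under the budgeted uncertainty of \cite{bs2004} it can be solved in polynomial time \citep{tadayon,bougeret}.

Much less is known once recovery is allowed. \cite{bg2020} introduce the problem with polyhedral uncertainty, where the recovery consists of at most $\Delta$ disjoint swaps. They solve the adversarial problem by linear programming and derive three compact mixed-integer programs, which they test on budgeted instances with up to 20 jobs. Their NP-hardness argument uses $\Delta=0$ and the convex hull of two scenarios, and so does not apply to budgeted uncertainty. They ask for methods that handle large instances, and for a treatment of swaps that need not be disjoint and of exchanges among three or more jobs.

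\cite{bg2022} study interval uncertainty with first-stage costs, where a given number of jobs must keep their positions. They identify polynomially solvable special cases and give a 2-approximation. To the best of our knowledge, the complexity of this problem has remained open and no better ratio has been found. It is a special case of the recoverable assignment problem, which \cite{fischer} show to be W[1]-hard in general and polynomially solvable if one cost matrix is Monge and the other anti-Monge. Their hardness proof does not carry over to scheduling, where each cost matrix has rank one. Such product costs can indeed help: \cite{armbruster} solve a different cardinality-constrained assignment problem with product costs in polynomial time.

The contributions of this paper are as follows. Section~\ref{sec:def} defines a problem that contains both of the above models, as well as recovery by arbitrary swaps. In Section~\ref{sec:ptas} we prove that, for every compact convex uncertainty set, this problem reduces to polynomially many min-max assignment problems at a loss of a factor $1+\varepsilon$ (Theorem~\ref{thm:list}). This gives a PTAS for boxes with a fixed number of further linear constraints, and in particular for interval and continuous budgeted uncertainty (Theorem~\ref{thm:ptas}). The scheme allows any first-stage costs and any recovery budget. In Section~\ref{sec:hard} we prove that the interval problem with first-stage costs is strongly NP-hard when the recovery budget is part of the input (Theorem~\ref{thm:interval}). A PTAS is therefore the best possible type of result for it, unless P${}={}$NP. We also prove that the budgeted problem without first-stage costs is NP-hard as soon as one swap is allowed (Theorem~\ref{thm:budget}). Section~\ref{sec:concl} lists the questions that remain.

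\section{Problem definition}\label{sec:def}

Let $\N=\{1,\dots,n\}$ be the set of jobs. It is convenient to count positions from the end of the schedule, and we call the $v$-th position from the end \emph{slot} $v$. A schedule is a bijection $\bm x$ that gives each job $j$ a slot $x_j\in\{1,\dots,n\}$. Its total flow time for processing times $\bm p$ is $\sum_j p_jx_j$.

A \emph{recovery} is a permutation $\tau$ of the slots, and it moves job $j$ to slot $\tau(x_j)$. Its size is $\|\tau\|=\sum_C\gamma(|C|)$, where $C$ ranges over the cycles of $\tau$ and $\gamma(1)=0$. We consider three \emph{recovery measures}:
\begin{itemize}
\item \emph{disjoint swaps}: $\gamma(2)=1$ and $\gamma(\ell)=\infty$ for $\ell\ge3$;
\item \emph{arbitrary swaps}: $\gamma(\ell)=\ell-1$, so that $\|\tau\|$ is the least number of swaps that produce $\tau$;
\item \emph{moved jobs}: $\gamma(\ell)=\ell/2$ for $\ell\ge2$, so that $2\|\tau\|$ jobs change position.
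\end{itemize}
All three have the following properties.
\begin{itemize}
\item[(P1)] Relabelling the slots does not change the size: $\|\pi\tau\pi^{-1}\|=\|\tau\|$.
\item[(P2)] Splitting a cycle in two does not increase the size: $\gamma(k)+\gamma(\ell)\le\gamma(k+\ell)$. The same therefore holds for removing a slot from its cycle and making it a fixed point.
\item[(P3)] A recovery $\tau$ moves at most $2\|\tau\|$ slots, and $k$ disjoint swaps have size $k$.
\end{itemize}

We are given first-stage costs $\bm c\in\mathbb{R}^n_+$, a non-empty compact convex set $\cU\subseteq\mathbb{R}^n_+$, and a recovery budget $\Delta\in\{0,\frac12,1,\dots,n\}$. With $\cR=\{\tau:\|\tau\|\le\Delta\}$, the problem is
\[
\min_{\bm x}\ \Adv(\bm x),\qquad \Adv(\bm x)=\sum_{j\in\N}c_jx_j+\max_{\bm p\in\cU}\ \min_{\tau\in\cR}\ \sum_{j\in\N}p_j\,\tau(x_j). \tag{RRS}
\]
All input data are rational. \emph{Interval uncertainty} means that $\cU$ is a box, in which case only its upper corner matters. \emph{Continuous budgeted uncertainty} means that
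\[
\cU=\Big\{\bm p: p_j=\hat p_j+\bar p_j\xi_j,\ \bm\xi\in[0,1]^n,\ \sum_{j\in\N}\xi_j\le\Gamma\Big\}
\]
for given $\hat{\bm p},\bar{\bm p}\ge\bm 0$ and $\Gamma\ge0$. The model of \cite{bg2020} is (RRS) with disjoint swaps and $\bm c=\bm 0$. The model of \cite{bg2022} is (RRS) with the moved-jobs measure and interval uncertainty, where at least $n-2\Delta$ jobs keep their positions.

A \emph{plan} is a random recovery $T$ with values in $\cR$. Its \emph{profile} is $z_T(v)=\E[T(v)]$, and the value of a schedule together with a plan is
\[
\Val(\bm x,T)=\sum_{j\in\N}c_jx_j+\max_{\bm p\in\cU}\sum_{j\in\N}p_j\,z_T(x_j).
\]
The following use of the minimax theorem also underlies \citet[Theorem~1]{bg2020} and \cite{buchheim}.

\begin{lemma}\label{lem:minimax}
For every schedule $\bm x$, we have $\Adv(\bm x)=\min_T\Val(\bm x,T)$.
\end{lemma}
\begin{proof}
For fixed $\bm p$, minimising over $\cR$ is the same as minimising the expected cost over all probability distributions on $\cR$. This expected cost is bilinear in $\bm p$ and the distribution, and both range over compact convex sets. The maximum and the minimum can therefore be exchanged.
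\end{proof}

A plan given by an explicit list of recoveries also provides a deterministic policy. In each scenario we use the best recovery on the list, and the total cost is at most $\Val(\bm x,T)$.

\section{A general reduction and an approximation scheme}\label{sec:ptas}

A plan refers to slots only, and not to jobs. We can therefore compare plans without knowing the instance. We say that a plan $T'$ \emph{$\alpha$-dominates} a plan $T$ if there is a permutation $\pi$ of the slots with
\[
\pi(v)\le\alpha v\quad\text{and}\quad z_{T'}(\pi(v))\le\alpha\, z_T(v)\qquad\text{for all slots }v.
\]
Since all costs are non-negative, this implies
\begin{equation}\label{eq:dom}
\Val(\pi\circ\bm x,T')\le\alpha\,\Val(\bm x,T)\qquad\text{for all }\bm x,\ \bm c\text{ and }\cU.
\end{equation}

\begin{theorem}\label{thm:list}
Fix $\varepsilon>0$ and one of the three recovery measures. Given $n$ and $\Delta$, one can compute in time polynomial in $n$ a list of explicitly given plans such that every plan is $(1+\varepsilon)$-dominated by a plan on the list.
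\end{theorem}

The proof has three parts. We first show that a small share of the slots can be given much lower numbers at little cost to the others. We use this to restrict attention to plans whose cycles are short and contain only slots of comparable size. We then show that such plans are described well enough by $O(\log n)$ bits, and that a plan can be constructed from its description. Geometric rounding and the enumeration of rounded counts are standard tools in approximation schemes; see \cite{afrati} and \cite{vega}.

Throughout this section, let $\delta\le1$ be the reciprocal of an integer with $(1+\delta)^8\le1+\varepsilon$, and set
\[
K=2/\delta,\qquad \eta=\delta^3/K^2,\qquad \rho_a=(1+\delta)^a\quad(a\in\mathbb{Z}).
\]
For $a\ge0$, \emph{class} $a$ is the set $C_a$ of slots $v$ with $\rho_a\le v<\rho_{a+1}$. It may be empty. We write $\rho(v)=\rho_a$ for $v\in C_a$. The slots lie in the first $O(\delta^{-1}\log n)$ classes. For a plan $T$, let
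\[
\hat z_T(v)=\max\{z_T(v),\,v/K\}.
\]
For a permutation $\pi$ of the slots, let $T^\pi=\pi T\pi^{-1}$. This is a plan by (P1), and $z_{T^\pi}(\pi(v))=\E[\pi(T(v))]$.

\subsection{Relabelling the slots}

\begin{lemma}\label{lem:sort}
Let $0<r(v)\le v$ for each slot $v$. Suppose that, for every $R>0$, at most $\delta R$ slots satisfy both $r(v)<v$ and $r(v)\le R$. Let $\pi(v)$ be the rank of $v$ when the slots are sorted by non-decreasing $r$. Then $r(v)\le\pi(v)\le(1+\delta)r(v)$ for all $v$.
\end{lemma}
\begin{proof}
Among the slots $u$ with $r(u)\le r(v)$, at most $r(v)$ have $r(u)=u$ and at most $\delta r(v)$ have $r(u)<u$. This gives the upper bound. Every slot $u<r(v)$ has $r(u)<r(v)$ and so precedes $v$. Hence $\pi(v)\ge\lceil r(v)\rceil$.
\end{proof}

We will twice simplify a plan by cancelling some of its moves. The next lemma compensates the slots that suffer from this. We write $\overline{B}$ for the complement of an event $B$.

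\begin{lemma}\label{lem:repair}
Let $T$ be a plan, and for each slot $v$ let $B_v$ be an event on which $T(v)=v$. Suppose that
\begin{equation}\label{eq:sparse}
\sum_{v\le R}\Pr[B_v]\le\eta R\qquad\text{for all }R>0.
\end{equation}
Then a permutation $\pi$ can be computed from the numbers $\Pr[B_v]$ such that, for all $v$,
\[
\frac{\delta v}{K}\le\pi(v)\le(1+\delta)v,\qquad
z_{T^\pi}(\pi(v))\le(1+\delta)\Big(\frac{\delta v}{K}+\E\big[T(v)\mathbf{1}_{\overline{B_v}}\big]\Big).
\]
\end{lemma}
\begin{proof}
Set $r(v)=\delta v/K$ if $\Pr[B_v]>\delta/K$, and $r(v)=v$ otherwise. A slot with $r(v)<v$ and $r(v)\le R$ satisfies $v\le KR/\delta$ and $\Pr[B_v]>\delta/K$. By \eqref{eq:sparse}, there are at most $(K/\delta)\cdot\eta KR/\delta=\delta R$ such slots. Lemma~\ref{lem:sort} therefore gives a permutation $\pi$ with the stated bounds on $\pi(v)$. Moreover,
\[
\E[\pi(T(v))]\le(1+\delta)\E[r(T(v))]\le(1+\delta)\Big(\Pr[B_v]\,r(v)+\E\big[T(v)\mathbf{1}_{\overline{B_v}}\big]\Big),
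\]
and $\Pr[B_v]\,r(v)\le\delta v/K$ in both cases of the definition of $r$.
\end{proof}

\subsection{Local plans}

Choose positive integers $W$ and $Q$, depending only on $\delta$, such that
\[
(1+\delta)^{1-W}/\delta\le\eta\qquad\text{and}\qquad(1+\delta)^Q\ge(1+\delta)^{W+2}K/\delta.
\]
We call a recovery \emph{local} if each of its cycles has at most $Q$ slots, and the classes of any two slots in the same cycle differ by at most $Q$. A plan is local if all of its values are local.

\begin{lemma}\label{lem:local}
For every plan $T$ there are a local plan $T'$ and a permutation $\pi$ such that $\pi(v)\le(1+\delta)^2v$ and $\hat z_{T'}(\pi(v))\le(1+\delta)^4z_T(v)$ for all $v$.
\end{lemma}
\begin{proof}
\emph{Step 1: lowering the slots that move far on average.} Let $r(v)=\min\{v,Kz_T(v)\}$. Suppose that $m\ge1$ slots satisfy $z_T(v)\le R/K$. Their images under $T$ are always distinct, so their profile values sum to at least $m(m+1)/2$. Hence $m\le2R/K=\delta R$, and Lemma~\ref{lem:sort} applies to $r$. Let $\pi_1$ be the resulting permutation and let $T_1=T^{\pi_1}$. Both $\E[\pi_1(T(v))]$ and $\pi_1(v)/K$ are at most $(1+\delta)z_T(v)$. Thus
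\begin{equation}\label{eq:step1}
\pi_1(v)\le(1+\delta)v,\qquad\hat z_{T_1}(\pi_1(v))\le(1+\delta)z_T(v).
\end{equation}

\emph{Step 2: cutting the cycles.} We apply two operations to each value $\tau$ of $T_1$.
\begin{itemize}
\item[(a)] As long as some cycle contains two slots $u\ne u'$ of the same class, replace $\tau$ by $(u\ u')\circ\tau$. This splits the cycle in two, and each image $\tau(v)$ stays in its class. At the end, every cycle meets every class at most once.
\item[(b)] In each cycle, let $a$ be the lowest class that occurs. Remove all slots of class greater than $a+W$ and make them fixed points. The remaining slots keep their cyclic order.
\end{itemize}
By (P2), the result $T_2$ is a plan. Let $B_v$ be the event that $v$ is removed in (b). A slot that is not removed either keeps its image in (b), or exchanges an image of class greater than $a+W$ for one of class at most $a+W$. Hence $T_2(v)\le(1+\delta)T_1(v)$ outside $B_v$.

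If a slot of class $b$ is removed, then its cycle contains a slot smaller than $\rho_{b-W}$. There are at most $\rho_{b-W}$ such cycles, and each has at most one slot of class $b$. In every outcome, the number of removed slots $v\le R$ is therefore at most
\[
\sum_{b\,:\,\rho_b\le R}\rho_{b-W}\le(1+\delta)^{-W}\,\frac{1+\delta}{\delta}\,R\le\eta R.
\]
This proves \eqref{eq:sparse}.

\emph{Step 3: compensation.} Apply Lemma~\ref{lem:repair} to $T_2$ to obtain $\pi_2$, and let $T'=T_2^{\pi_2}$. Then $\pi_2(v)\le(1+\delta)v$ and
\[
z_{T'}(\pi_2(v))\le(1+\delta)\Big(\frac{\delta v}{K}+(1+\delta)z_{T_1}(v)\Big)\le(1+\delta)^3\,\hat z_{T_1}(v).
\]
The same bound holds for $\pi_2(v)/K$, and hence for $\hat z_{T'}(\pi_2(v))$. Together with \eqref{eq:step1}, this gives the stated inequalities for $\pi=\pi_2\circ\pi_1$.

Each cycle of $T_2$ has at most $W+1\le Q$ slots, and the ratio of any two of them is below $(1+\delta)^{W+1}$. After relabelling by $\pi_2$, this ratio is at most $(1+\delta)^{W+2}K/\delta\le(1+\delta)^Q$. So $T'$ is local.
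\end{proof}

For local recoveries and rounded slots, the incremental problem can be solved by dynamic programming over the classes. The proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:dp}
Let $\delta$ be fixed. Given rational numbers $p_v$, a local recovery $\tau\in\cR$ that minimises $\sum_vp_v\,\rho(\tau(v))$ can be found in polynomial time.
\end{lemma}

\subsection{Constructing the list}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\theta=\eta/(Q(1+\delta)^{Q+1})$ and $\mathcal{L}=\{-Q,\dots,Q+1\}$. For each class $a$, let $u_a=1+\lfloor\theta|C_a|/|\mathcal{L}|\rfloor$. A \emph{signature} is an array of non-negative integers $s_{a\ell}$, indexed by the classes $a$ and by $\ell\in\mathcal{L}$, in which each $s_{a\ell}$ is a multiple of $u_a$ and
\[
(1-\theta)|C_a|\le\sum_{\ell\in\mathcal{L}}s_{a\ell}\le|C_a|\qquad\text{for all }a.
\]
Each entry takes at most $1+|\mathcal{L}|/\theta$ values, and there are $O(|\mathcal{L}|\delta^{-1}\log n)$ entries. For fixed $\delta$, the number of signatures is thus polynomial in $n$.

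\emph{The plan of a signature.} In each class $C_a$, choose disjoint sets $S_{a\ell}$ of sizes $s_{a\ell}$ arbitrarily, and set $b(v)=\rho_{a+\ell}$ for $v\in S_{a\ell}$. The other slots are called \emph{spare}. There are at most $\theta|C_a|$ of them in class $a$. We look for a local plan $T$ with
\begin{equation}\label{eq:lp}
\E[\rho(T(v))]\le b(v)\qquad\text{for all slots $v$ that are not spare.}
\end{equation}
Minimising the largest violation of \eqref{eq:lp} is a linear program with one variable for each local recovery in $\cR$. With $v$ ranging over the slots that are not spare, its dual is
\begin{align*}
\max\ & t-\sum_vb(v)p_v\\
\text{s.t. }& t\le\sum_vp_v\,\rho(\tau(v))&&\forall\text{ local }\tau\in\cR\\
&\sum_vp_v=1,\quad \bm p\ge\bm 0.
\end{align*}
Lemma~\ref{lem:dp} separates these constraints in polynomial time. The ellipsoid method therefore solves the dual, and the polynomially many constraints that it generates support an optimal primal solution \citep[Section~6.5]{gls}. So in polynomial time we either find that \eqref{eq:lp} has no solution, and discard the signature, or we obtain an explicit solution $T$.

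In each value of $T$, we now replace every cycle that contains a spare slot by fixed points. Call the resulting plan $\tilde T$, and let $B_v$ be the event that the cycle of $v$ is replaced. For a spare slot, this event is certain.

Suppose that a replaced cycle contains a slot $v\le R$. By locality, it contains a spare slot of a class $a$ with $\rho_a\le(1+\delta)^QR$. These classes together have at most $(1+\delta)^{Q+1}R$ slots, and at most a fraction $\theta$ of them are spare. As each cycle has at most $Q$ slots,
\[
\sum_{v\le R}\Pr[B_v]\le Q\theta(1+\delta)^{Q+1}R=\eta R.
\]
We apply Lemma~\ref{lem:repair} to $\tilde T$ to obtain a permutation $\pi_4$, and we put $T^*=\tilde T^{\pi_4}$ on the list. Setting $b(u)=0$ for spare slots $u$, and using $T(u)\le(1+\delta)\rho(T(u))$, we have
\begin{equation}\label{eq:out}
\pi_4(u)\le(1+\delta)u,\qquad z_{T^*}(\pi_4(u))\le(1+\delta)\Big(\frac{\delta u}{K}+(1+\delta)b(u)\Big)
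\end{equation}
for all slots $u$.

\emph{Every plan is dominated.} Let $T_0$ be any plan, and let $T'$ and $\pi$ be given for it by Lemma~\ref{lem:local}. For $v\in C_a$, locality and $(1+\delta)^Q\ge K$ imply that $\rho_{a-Q}\le\hat z_{T'}(v)\le\rho_{a+Q+1}$. Define the \emph{level} of $v$ as the least integer $\ell$ with $\hat z_{T'}(v)\le\rho_{a+\ell}$. Then $\ell\in\mathcal{L}$ and $\rho_{a+\ell}\le(1+\delta)\hat z_{T'}(v)$.

Let $s_{a\ell}$ be the number of slots of class $a$ and level $\ell$, rounded down to a multiple of $u_a$. The rounding loses at most $|\mathcal{L}|(u_a-1)\le\theta|C_a|$ slots in class $a$, so this is a signature. Choose a permutation $\pi_3$ that maps each class to itself, such that all slots in $\pi_3^{-1}(S_{a\ell})$ have level $\ell$. The plan $(T')^{\pi_3}$ is local. It satisfies \eqref{eq:lp}, because
\[
\E[\rho(\pi_3(T'(v)))]=\E[\rho(T'(v))]\le z_{T'}(v)\le b(\pi_3(v))
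\]
whenever $\pi_3(v)$ is not spare. This signature is therefore not discarded, and it contributes a plan $T^*$ to the list.

For any slot $v$ and $u=\pi_3(v)$, we have $u\le(1+\delta)v$, and both $u/K$ and $b(u)$ are at most $(1+\delta)\hat z_{T'}(v)$. So \eqref{eq:out} gives
\[
z_{T^*}(\pi_4(\pi_3(v)))\le(1+\delta)^2(1+2\delta)\,\hat z_{T'}(v)\le(1+\delta)^4\,\hat z_{T'}(v).
\]
By Lemma~\ref{lem:local}, the permutation $\pi_4\circ\pi_3\circ\pi$ shows that $T^*$ $(1+\delta)^8$-dominates $T_0$.
\end{proof}

\subsection{The approximation scheme}

For a fixed plan $T$, minimising $\Val(\bm x,T)$ over $\bm x$ is a min-max assignment problem without recovery. By Lemma~\ref{lem:minimax}, Theorem~\ref{thm:list} and \eqref{eq:dom}, an $\alpha$-approximation for these assignment problems gives an $\alpha(1+\varepsilon)$-approximation for (RRS). This holds for every compact convex $\cU$. For the following sets we can take $\alpha=1$, by the dualisation technique of \cite{bs2003} and its extension to several constraints by \cite{poss}.

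\begin{theorem}\label{thm:ptas}
Let $M\ge0$ be fixed. For each of the three recovery measures, (RRS) admits a PTAS for uncertainty sets of the form
\[
\cU=\{\bm p:\bm p^-\le\bm p\le\bm p^+,\ \bm A\bm p\le\bm b\},\qquad \bm p^-\ge\bm 0,\quad\bm A\in\mathbb{Q}^{M\times n}.
\]
In particular, it admits a PTAS under interval uncertainty and under continuous budgeted uncertainty, with $\bm c$, $\Delta$ and $\Gamma$ part of the input.
\end{theorem}
\begin{proof}
It suffices to minimise $\Val(\bm x,T)$ in polynomial time for each plan $T$ on the list, and to return the best pair found. Let $h_j(s)=\max\{p_j^-s,\,p_j^+s\}$. By linear programming duality,
\begin{equation}\label{eq:dual}
\Val(\bm x,T)=\min_{\bm q\ge\bm 0}\ \bm b^\top\bm q+\sum_{j\in\N}\Big(c_jx_j+h_j\big(z_T(x_j)-(\bm A^\top\bm q)_j\big)\Big).
\end{equation}
Consider the hyperplanes $(\bm A^\top\bm q)_j=z_T(v)$, for all slots $v$ and all jobs $j$ whose column of $\bm A$ is non-zero. They divide the orthant $\mathbb{R}^M_+$ into pointed polyhedra. For every $\bm x$, the function in \eqref{eq:dual} is affine in $\bm q$ on each of these polyhedra, so its minimum is attained at a vertex of one of them. There are at most $(n^2+M)^M$ such vertices, and they do not depend on $\bm x$. For each vertex $\bm q$, minimising over $\bm x$ is a linear assignment problem.

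Interval uncertainty is the case $M=0$, and continuous budgeted uncertainty is a case with $M=1$.
\end{proof}

The scheme returns a plan together with the schedule, so its guarantee does not depend on solving the incremental problem exactly. Some restriction on $\cU$ is necessary. If $\cU$ is the convex hull of an arbitrary list of scenarios, then the bound of \cite{mastrolilli} excludes a PTAS already for $\Delta=0$, unless P${}={}$NP.

\section{Complexity of the problem}\label{sec:hard}

\subsection{Interval uncertainty}

\begin{theorem}\label{thm:interval}
For each of the three recovery measures, (RRS) with first-stage costs and with $\Delta$ part of the input is strongly NP-hard, even if $\cU$ consists of a single scenario. It therefore has no fully polynomial-time approximation scheme under interval uncertainty, unless P${}={}$NP.
\end{theorem}

We first restate the problem for $\cU=\{\bm p\}$. Given $\bm x$ and $\tau$, let $\sigma(i)$ be the job that occupies slot $x_i$ after the recovery. The permutation $\sigma$ has the same cycle lengths as $\tau$, and the total cost is $\sum_ix_ie^\sigma_i$, where
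\[
e^\sigma_i=c_i+p_{\sigma(i)}
\]
is the \emph{load} of $i$. Every pair $(\bm x,\sigma)$ with $\|\sigma\|\le\Delta$ arises in this way. For fixed $\sigma$, the best $\bm x$ gives slots $1,2,\dots$ to the loads in non-increasing order. Writing $N^\sigma(s)=|\{i:e^\sigma_i\ge s\}|$, its cost is
\begin{equation}\label{eq:phi}
\Phi(\sigma)=\frac12\int_0^\infty N^\sigma(s)\big(N^\sigma(s)+1\big)\,ds.
\end{equation}
So (RRS) asks for the minimum of $\Phi(\sigma)$ subject to $\|\sigma\|\le\Delta$.

The reduction uses many filler jobs to force an optimal $\sigma$ to act like a set of swaps from a prescribed collection. These swaps interact through the quadratic term in \eqref{eq:phi}, and they do so like the points of a two-dimensional grid. We then encode independent sets by a quadratic function with suitable linear terms, in the way that \cite{barahona} does for planar spin glasses in a magnetic field.

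The \emph{king's graph} has vertex set $\mathbb{Z}^2$, and two points are adjacent if their $\ell_\infty$-distance is one. The next lemma follows by the embedding technique of \cite{clark}. A proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:king}
It is NP-hard to compute the independence number $\alpha(H)$ of an induced subgraph $H$ of the king's graph, given as a set of points with polynomially bounded coordinates.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $H$ be as in Lemma~\ref{lem:king}, with $m\ge1$ vertices. Add $m$ \emph{padding} points that are adjacent neither to $H$ nor to each other. We may assume that all $2m$ points lie in $\{1,\dots,C\}^2$, where $C\ge2$ is polynomially bounded. Set $D=C+2$ and $d=D+2$. We identify the point in column $i$ and row $j$ with the integer $t=jD+i$. Let $V$ be the set of these $2m$ integers, and let $L=\max V+d$. Two points are horizontal, vertical or diagonal neighbours exactly when their difference in absolute value is $1$, $D$ or $D\pm1$, respectively.

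\emph{Step 1: a quadratic function that encodes $\alpha(H)$.} For $t\in V$, define $\bm k_t\in\mathbb{Z}^L$ by
\[
k_t(t+1)=k_t(t+2)=-1,\qquad k_t(t+D+1)=k_t(t+D+2)=1,
\]
with all other entries zero. Then $\langle\bm k_t,\bm k_t\rangle=4$, and for $t\ne t'$,
\[
J_{tt'}:=\langle\bm k_t,\bm k_{t'}\rangle=
\begin{cases}
2&\text{if }|t-t'|=1,\\
-2&\text{if }|t-t'|=D,\\
-1&\text{if }|t-t'|=D\pm1,\\
0&\text{otherwise.}
\end{cases}
\]
Thus $J_{tt'}$ is non-zero exactly on the edges of $H$. It is positive within a row and negative between consecutive rows. For $\bm\xi\in\{0,1\}^{V(H)}$, let
\[
F(\bm\xi)=\sum_{\{t,t'\}\in E(H)}|J_{tt'}|\,\xi_t\xi_{t'}-\sum_{t\in V(H)}\xi_t.
\]
We have $\min F=-\alpha(H)$. Indeed, an independent set of size $k$ has value $-k$, and any vertex set can be made independent by deleting at most one vertex for each edge that it spans.

For $\bm y\in\{0,1\}^V$, define $\bm\xi(\bm y)$ by $\xi_t=y_t$ in even rows and $\xi_t=1-y_t$ in odd rows. This substitution reverses the sign of exactly those quadratic terms that join two rows. Hence
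\[
\Psi(\bm y):=F(\bm\xi(\bm y))-F(\bm\xi(\bm 0))=\sum_{t\in V}\lambda_ty_t+\sum_{t<t'}J_{tt'}y_ty_{t'},
\]
where the $\lambda_t$ are integers with $|\lambda_t|\le13$, and $\lambda_t=0$ for padding points. Any choice of $\bm y$ on $V(H)$ can be completed on the padding points to have exactly $m$ ones. Therefore
\begin{equation}\label{eq:minpsi}
\min\Big\{\Psi(\bm y):\sum_{t\in V}y_t=m\Big\}=-\alpha(H)-F(\bm\xi(\bm 0))\le0.
\end{equation}

We next construct $\bm w\in\mathbb{Z}^L$ with $\langle\bm w,\bm k_t\rangle=\lambda_t-2$ for all $t\in V$. Let $h_t=\lambda_t-2$ for $t\in V$ and $h_t=0$ otherwise. Set $w(1)=\dots=w(d)=0$, and for $t=1,\dots,L-d$ set
\[
w(t+D+2)=h_t-w(t+D+1)+w(t+1)+w(t+2).
\]
The sums $\omega(t)=w(t+1)+w(t+2)$ vanish for $t\le D$ and satisfy $\omega(t+D)=\omega(t)+h_t$. So $|\omega(t)|\le15L$, and $w_{\max}:=\max_i|w(i)|\le15L^2$. With $\bm k_{\bm y}=\sum_ty_t\bm k_t$, we obtain
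\begin{equation}\label{eq:psi}
\Psi(\bm y)=\langle\bm w,\bm k_{\bm y}\rangle+\tfrac12\langle\bm k_{\bm y},\bm k_{\bm y}\rangle.
\end{equation}

\emph{Step 2: the scheduling instance.} Set
\[
\Delta=m,\qquad\beta=2/d,\qquad P=2w_{\max}+2,\qquad g=10dmL.
\]
Each job $i$ is described by a pair $(u_i,v_i)\in(0,L]^2$, and has $c_i=\beta u_i$ and $p_i=(1-\beta)v_i$. All loads then lie in $(0,L]$. There are two kinds of job.

For each $t\in V$ there are two \emph{point jobs}, $(t,t+d)$ and $(t+d,t)$. Under the identity their loads are $t+D$ and $t+2$. If they are swapped, their loads become $t$ and $t+d$. This changes the function $N^\sigma(s)$ by $k_t(\lceil s\rceil)$.

For each $u\in\{1/g,2/g,\dots,L\}$ there are a number of \emph{filler jobs} $(u,u)$, which have load $u$ under the identity. We choose these numbers so that
\begin{equation}\label{eq:nid}
N^{\id}(s)=P\big(gL+1-\lceil gs\rceil\big)+w(\lceil s\rceil)\qquad\text{for }0<s\le L.
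\end{equation}
This is possible. The right-hand side, extended by zero beyond $L$, is a step function that drops by at least $P-2w_{\max}=2$ at each multiple of $1/g$ in $(0,L]$. The point jobs have integer loads, and at most two of them have the same load.

The number of jobs is polynomial. After multiplication by $dg$, all $c_i$ and $p_i$ are polynomially bounded positive integers. We carry out the analysis without this scaling.

\emph{Step 3: the cost of a recovery.} Let $\|\sigma\|\le m$, and let $I$ be the set of jobs moved by $\sigma$. By (P3), $|I|\le2m$. The function $E=N^\sigma-N^{\id}$ on $(0,L]$ thus satisfies $|E|\le2m$. Also $\int E=0$, since the sum of all loads does not depend on $\sigma$. By \eqref{eq:phi},
\[
\Phi(\sigma)-\Phi(\id)=\int N^{\id}E+\frac12\int E^2.
\]
Write \eqref{eq:nid} as $N^{\id}(s)=Pg(L-s)+P\varphi(s)+w(\lceil s\rceil)$, where $\varphi(s)=1+gs-\lceil gs\rceil\in(0,1]$. To evaluate the first term we use the identities
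\[
\int sN^\sigma(s)\,ds=\frac12\sum_i(e_i^\sigma)^2,\qquad
\big(\beta u+(1-\beta)v\big)^2=\beta u^2+(1-\beta)v^2-\beta(1-\beta)(u-v)^2.
\]
They give $\int Pg(L-s)E(s)\,ds=\kappa S(\sigma)$, where
\[
\kappa=\tfrac12Pg\beta(1-\beta),\qquad S(\sigma)=\sum_{i\in I}(u_i-v_{\sigma(i)})^2-\sum_{i\in I}(u_i-v_i)^2.
\]
Since $\beta(1-\beta)=2D/d^2\ge1/d$, we have $\kappa\ge5PmL$. Altogether,
\begin{equation}\label{eq:expand}
\Phi(\sigma)-\Phi(\id)=\kappa S(\sigma)+\int\big(P\varphi(s)+w(\lceil s\rceil)\big)E(s)\,ds+\frac12\int E^2.
\end{equation}

The term $(u_i-v_i)^2$ is $d^2$ for point jobs and $0$ for filler jobs. Hence $S(\sigma)\ge-2md^2$. Equality holds exactly if $I$ consists of $2m$ point jobs and $u_i=v_{\sigma(i)}$ for all $i\in I$. In this case we call $\sigma$ \emph{tight}.

Suppose that $\sigma$ is not tight. Then $S(\sigma)\ge-2md^2+1$. This is clear if $I$ contains fewer than $2m$ point jobs. Otherwise $I$ contains no filler job, and $S(\sigma)$ is an integer. The middle term of \eqref{eq:expand} is at least $-(P+w_{\max})\cdot2mL\ge-4PmL$. Therefore
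\begin{equation}\label{eq:nontight}
\Phi(\sigma)-\Phi(\id)\ge-2md^2\kappa+\kappa-4PmL>-2md^2\kappa.
\end{equation}

Suppose now that $\sigma$ is tight. Then the multisets $\{u_i:i\in I\}$ and $\{v_i:i\in I\}$ are equal. Fix $t\in V$, and count in both multisets the elements that are at most $t$ and congruent to $t$ modulo $d$. Every point job contributes equally to the two counts, except that $(t,t+d)$ contributes only to the first and $(t+d,t)$ only to the second. So $I$ contains either both jobs of $t$ or neither of them. Let $y_t=1$ in the first case and $y_t=0$ in the second, so that $\sum_ty_t=m$.

Each $i\in I$ has load $u_i$. The loads are therefore the same as if the two jobs of each $t$ with $y_t=1$ had been swapped, and $E(s)=k_{\bm y}(\lceil s\rceil)$. The function $\varphi$ has the same integral over every unit interval and $\int E=0$, so $\int\varphi E=0$. By \eqref{eq:psi} and \eqref{eq:expand},
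\begin{equation}\label{eq:tight}
\Phi(\sigma)-\Phi(\id)=-2md^2\kappa+\Psi(\bm y).
\end{equation}
Conversely, every $\bm y$ with exactly $m$ ones arises from $m$ disjoint swaps. These form a tight $\sigma$, which is feasible for all three measures by (P3).

Combining \eqref{eq:minpsi}, \eqref{eq:nontight} and \eqref{eq:tight}, the optimal value of the instance is
\[
\Phi(\id)-2md^2\kappa-F(\bm\xi(\bm 0))-\alpha(H).
\]
The first three terms can be computed in polynomial time, which proves strong NP-hardness. After scaling, all objective values are polynomially bounded integers, so a fully polynomial scheme would find an optimal solution in polynomial time.
\end{proof}

In the terminology of \cite{fischer}, this shows that the recoverable assignment problem remains strongly NP-hard when both cost matrices have rank one.

\subsection{Budgeted uncertainty}

Without first-stage costs, the interval problem is solved by the SPT rule, and the continuous budgeted problem is polynomially solvable for $\Delta=0$. One swap is enough to make the latter hard.

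\begin{theorem}\label{thm:budget}
For each of the three recovery measures, (RRS) under continuous budgeted uncertainty is NP-hard, even if $\bm c=\bm 0$ and $\Gamma=\Delta=1$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Subset Sum}, with positive integers $a_1,\dots,a_m$ and target $B$. We may assume that $a_i\le B/3$ for all $i$. Otherwise, we add three items of size $B'=B+\sum_ia_i$ and raise the target to $3B'+B$, which forces every solution to use all three. Set
\[
\alpha_i=\frac{a_i}{B},\qquad\epsilon_i=\frac{\alpha_i}{1-\alpha_i}\le\frac12,\qquad n=2m+1,\qquad G=11mn^3B.
\]
There is a job $0$, and there are two jobs $i$ and $i'$ for each $i=1,\dots,m$. Their data are
\begin{align*}
\hat p_0&=(m+1)G,&\hat p_i&=(m+1-i)G-\epsilon_i,&\hat p_{i'}&=(m+1-i)G,\\
\bar p_0&=G,&\bar p_i&=G/(2i+1-\alpha_i),&\bar p_{i'}&=0.
\end{align*}
Since $\Delta=1$, a recovery is either the identity or a single swap.

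Call a schedule $\bm y$ \emph{ordered} if job $0$ is in slot $1$ and jobs $i$ and $i'$ share slots $2i$ and $2i+1$, for every $i$. The integer $(m+1)y_0+\sum_i(m+1-i)(y_i+y_{i'})$ takes its minimum $S_0$ exactly on the ordered schedules. Given a schedule $\bm x$ and a plan $T$, let $\bm y=T\circ\bm x$ be the random second-stage schedule and let $\bar{\bm y}=\E[\bm y]$. Let $q$ be the probability that $\bm y$ is not ordered, and define
\[
\lambda=\max\Big\{\bar y_0,\ \max_i\frac{\bar y_i}{2i+1-\alpha_i}\Big\}\ge1,\qquad f(\bar{\bm y})=\sum_{i=1}^m\epsilon_i(\bar y_i-2i).
\]
As $\Gamma=1$, we have $\Val(\bm x,T)=\sum_j\hat p_j\bar y_j+\max_j\bar p_j\bar y_j$. With $V_0=G(S_0+1)-\sum_i2i\epsilon_i$, it follows that
\begin{equation}\label{eq:val}
\Val(\bm x,T)\ge V_0+Gq+G(\lambda-1)-f(\bar{\bm y}),
\end{equation}
with equality if $q=0$. We show that the optimal value is at most $V_0-1$ if and only if some $A\subseteq\{1,\dots,m\}$ satisfies $\alpha(A):=\sum_{i\in A}\alpha_i=1$.

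Given such a set $A$, take the ordered schedule with $x_i=2i+1$ for $i\in A$ and $x_i=2i$ for $i\notin A$. Let $T$ pick one $i\in A$, with probability $\alpha_i$, and swap jobs $i$ and $i'$. Then $q=0$, $\lambda=1$ and $f(\bar{\bm y})=\sum_{i\in A}\epsilon_i(1-\alpha_i)=1$. The value is $V_0-1$.

Conversely, suppose that $\Val(\bm x,T)\le V_0-1$. Since $f(\bar{\bm y})\le n^2$, inequality \eqref{eq:val} gives $f(\bar{\bm y})\ge1$, $q\le n^2/G$ and $\lambda\le1+n^2/G$. Let $\tilde{\bm y}$ be the expectation of $\bm y$ conditional on $\bm y$ being ordered. Then $|\tilde y_i-\bar y_i|\le nq$. With $\nu=2n^3/G$, we obtain
\begin{equation}\label{eq:cond}
\tilde y_i\le2i+1-\alpha_i+\nu\quad\text{for all }i,\qquad f(\tilde{\bm y})\ge1-m\nu.
\end{equation}

If $\bm x$ is not ordered, then at least two jobs are outside their prescribed slots, and at most one swap can make the schedule ordered. In that case the conditional distribution is concentrated on one ordered schedule, and we replace $\bm x$ by this schedule. We may thus assume that $\bm x$ is ordered, and that the conditional distribution swaps jobs $i$ and $i'$ with some probability $\mu_i$, where $\sum_i\mu_i\le1$.

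Let $A=\{i:x_i=2i+1\}$. For $i\in A$, \eqref{eq:cond} gives $\mu_i\ge\alpha_i-\nu$, and the contribution of $i$ to $f(\tilde{\bm y})$ is $\epsilon_i(1-\mu_i)\le\alpha_i+\nu$. For $i\notin A$, the contribution is $\epsilon_i\mu_i\le\mu_i/2$. Moreover,
\[
0\le\sum_{i\notin A}\mu_i\le1-\alpha(A)+m\nu.
\]
Hence $\alpha(A)\le1+m\nu$, and
\[
1-m\nu\le f(\tilde{\bm y})\le\alpha(A)+m\nu+\tfrac12\big(1-\alpha(A)+m\nu\big),
\]
which gives $\alpha(A)\ge1-5m\nu$. Since $5m\nu<1/B$ and $\alpha(A)$ is a multiple of $1/B$, we conclude that $\alpha(A)=1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

This paper has shown that recoverable robust single machine scheduling admits a PTAS under interval and under continuous budgeted uncertainty, whether the recovery is limited by disjoint swaps, arbitrary swaps or moved jobs. With first-stage costs, the problem is strongly NP-hard already for a single scenario. Without them, it is NP-hard under continuous budgeted uncertainty with one swap. The approximation scheme comes from a list of recovery plans that is independent of the jobs, and this list can be combined with an algorithm for the min-max assignment problem over any other compact convex uncertainty set.

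Several questions remain. The degree of our polynomial running time grows very quickly with $1/\varepsilon$, so the scheme is not a practical method, and an efficient PTAS would be of interest. Theorem~\ref{thm:budget} proves NP-hardness only in the weak sense, which leaves open a fully polynomial scheme for the budgeted problem without first-stage costs. Finally, Lemma~\ref{lem:minimax} requires convexity, so our approximation scheme does not cover discrete budgeted uncertainty.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
A \emph{pattern} is a sequence $P=(a_1,\dots,a_k)$ of classes with $1\le k\le Q$ and $a_1\le a_i\le a_1+Q$ for all $i$. We say that it \emph{starts} at $a_1$, and we set $|P|=k$ and $a_{k+1}=a_1$. At most $Q(Q+1)^Q$ patterns start at any given class. Reading a cycle of a local recovery from its smallest slot gives a pattern, and fixed points give patterns of length one.

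For multiplicities $m_P\in\{0,\dots,n\}$, define
\[
f_{ab}=\sum_Pm_P\,\big|\{i\le|P|:a_i=a,\ a_{i+1}=b\}\big|.
\]
If $m_P$ counts the cycles with pattern $P$ in a local recovery $\tau\in\cR$, then $f_{ab}$ is the number of slots that $\tau$ maps from $C_a$ into $C_b$, and
\begin{equation}\label{eq:mult}
\sum_bf_{ab}=|C_a|\quad\text{for all }a,\qquad\sum_{P:\,m_P>0}m_P\,\gamma(|P|)\le\Delta.
\end{equation}

Conversely, take any multiplicities that satisfy \eqref{eq:mult}, and any partition of each class $C_a$ into parts $C_{ab}$ of sizes $f_{ab}$. Create $m_P$ copies of each pattern $P$. Fill the places $i$ with $a_i=a$ and $a_{i+1}=b$ with the slots of $C_{ab}$, using each slot once. The filled copies are the cycles of a local recovery $\tau\in\cR$ that maps $C_{ab}$ into $C_b$. Its objective value is
\[
\sum_a\sum_b\rho_b\sum_{v\in C_{ab}}p_v.
\]
For given multiplicities, the best partition of $C_a$ sends the slots with larger $p_v$ to the lower classes, and it is found by sorting. The cost of class $a$ and the equation for class $a$ in \eqref{eq:mult} therefore depend only on the multiplicities of the patterns that start at $a-Q,\dots,a$.

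We process the classes in increasing order. A state after class $a$ consists of these multiplicities and of the budget used by all patterns that start at $a$ or earlier. The budget is a multiple of $\frac12$ between $0$ and $\Delta\le n$. A transition chooses the multiplicities of the patterns that start at the next class, checks the equation for that class and the budget, and adds the cost of that class. For fixed $\delta$, the numbers of states and transitions are polynomial in $n$. A shortest path through the states gives an optimal $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:king}]
Computing $\alpha(G)$ is NP-hard for planar graphs $G$ of maximum degree three \citep{garey}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with the vertices at grid points and the edges along internally disjoint grid paths \citep{valiant,tamassia}.

Apply the map $(i,j)\mapsto(6(i+j),6(i-j))$ to this drawing, and take all integer points on its image. Each unit segment becomes a diagonal segment with six steps. All of the points have an even coordinate sum, so only diagonal adjacencies occur among them, and these join consecutive points of a segment. The points therefore induce a subdivision of $G$ in the king's graph, in which every edge has an odd number of inner vertices.

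On each edge of $G$, choose one segment. After a translation and a reflection, it consists of the points $(0,0),(1,1),\dots,(6,6)$. Replace $(3,3)$ by the two points $(3,2)$ and $(4,3)$. The segment remains an induced path. No further adjacencies arise, because all other segments are at $\ell_\infty$-distance at least three from $(3,3)$, and their midpoints are at distance at least six.

In the resulting graph $H$, every edge of $G$ has an even number of inner vertices. Subdividing an edge twice raises the independence number by exactly one \citep{poljak}. Hence $\alpha(H)=\alpha(G)+(|V(H)|-|V(G)|)/2$.
\end{proof}

\end{document}
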